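\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\dc}{\mathrm{dc}}
\newcommand{\g}{\mathrm{g}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\isc}{i_{\mathrm{sc}}}
\newcommand{\Yin}{\mathcal{Y}}
\newcommand{\xs}{x^\star_{\mathrm{s}}}
\newcommand{\xu}{x^\star_{\mathrm{u}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Exact Thresholds for Almost Global Stability of Hybrid Angle Control at Small Matching Gain and in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hybrid angle control sets the frequency of a grid-forming converter from its dc voltage, with matching gain $\eta$, and from its angle, with gain $\gamma$. Tayyebi, Anta, and D\"orfler proved that a large ratio $\gamma/\eta$ makes the operating point of a converter on an infinite bus almost globally asymptotically stable (AGAS). For the same ninth-order average model with consistent set-points, this paper determines the exact threshold in two settings. First, for a given plant and $\eta$ below an explicit bound, AGAS holds above and fails below a ratio $k_0$ that has a closed form. Second, for arbitrary $\eta>0$, AGAS holds for all plants sharing the five quantities in the earlier condition if and only if $\gamma/\eta$ is at least the supremum of $k_0$ over these plants. The first result remains valid without dc-link conductance and filter resistance, where the earlier condition cannot be met. We also give sufficient conditions for inconsistent set-points at small $\eta$, and for converters with a common angle reference on a strictly dissipative linear network. In an example based on the original parameters, with $\eta\le6\cdot10^{-4}$, the exact threshold is about $380$ times smaller than the optimized earlier bound.
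\end{abstract}

\begin{IEEEkeywords}
grid-forming converters, hybrid angle control, almost global stability, necessary and sufficient conditions.
\end{IEEEkeywords}

\section{Introduction}
Power converters are taking over from synchronous generators the task of holding the frequency and voltage of the grid \cite{MDHHV18}. Controllers that perform this task are called \emph{grid-forming}. Faults and reconnections can push a converter far from its operating point. Guarantees for such controllers should therefore cover large deviations of both the dc link and the ac circuit.

Established designs include droop control \cite{CDA93}, virtual synchronous machines \cite{ZW11}, matching control \cite{AJD18}, and dispatchable virtual oscillators \cite{CGBF19}. \emph{Hybrid angle control} (HAC), due to Tayyebi, Anta, and D\"orfler \cite{TAD}, adds a half-angle feedback with gain $\gamma$ to a matching term with gain $\eta$. Their main theorem \cite[Th.~3]{TAD} concerns a converter with consistent set-points on an infinite bus. It states that the operating point is almost globally asymptotically stable (AGAS) if
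\begin{equation}\label{eq:old}
\frac{\gamma}{\eta}>\frac{1+\mu^2|i^\star|^2}{g_\dc}+\frac{\mu^2V^2}{r}.
\end{equation}
Here $\mu$ is the modulation magnitude, $V$ the dc voltage reference, $i^\star$ the operating filter current, $g_\dc$ the dc-link conductance, and $r$ the filter resistance.

This certificate has since been carried over to hybrid ac/dc grids \cite{TD22} and, locally, to integral dc control \cite{TVAD23}. The weakest version known to us leaves the constants of the proof free \cite[Eq.~(20)]{TAD}. Miller et al.\ \cite[Th.~3.1]{MDHSH25} show that the same inequalities yield incremental passivity; their dc source is instantaneous, so its gain adds to $g_\dc$. The best choice of the constants (see Remark~\ref{rem:compare}) gives
\begin{equation}\label{eq:k1}
\frac{\gamma}{\eta}>k_1:=\frac{\mu|i^\star|}{g_\dc}+\sqrt{\frac{\mu^2|i^\star|^2}{g_\dc^2}+\frac{\mu^2V^2}{g_\dc r}}.
\end{equation}
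Like the related certificates for synchronous generators \cite{CT14,BSEO17,NW18}, conditions \eqref{eq:old} and \eqref{eq:k1} are only sufficient. Moreover, both diverge as $g_\dc\to0$ or $r\to0$.

Our main result, Theorem~\ref{th:main}, replaces them by exact thresholds for the same model and controller with consistent set-points. Let $\Yin$ be the admittance and $\isc$ the short-circuit current at the switching node, let $\kappa$ be the gain of the dc source, and put
\begin{equation}\label{eq:k0}
k_0:=\frac{2\mu|\isc|}{\kappa+g_\dc+\mu^2\re\Yin}.
\end{equation}
If $\eta$ is below an explicit bound that does not involve $\gamma$, then AGAS holds for $\gamma/\eta>k_0$ and fails for $\gamma/\eta<k_0$. For arbitrary $\eta>0$, AGAS holds for all plants with given $(\mu,V,g_\dc,r,i^\star)$ if and only if $\gamma/\eta\ge k^\star$, where $k^\star$ is the supremum of $k_0$ over these plants. We have $k^\star\le k_1$, and the ratio $k_1/k^\star$ can be arbitrarily large.

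The proofs use two Lyapunov functions. The first keeps the half-angle potential of \cite{TAD} but weights the ac and dc energies differently. A duality argument of S-procedure type \cite{PT07} shows that the best weight loses nothing. The second measures the distance to the steady state at the current angle, as in singular perturbation theory \cite[Ch.~11]{Khalil}. It is made periodic by the Bakaev--Guzh device from the theory of pendulum-like systems \cite{LPS96}.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:analysis} proves the main result. Section~\ref{sec:ext} treats lossless converters, inconsistent set-points, and networks. Section~\ref{sec:num} evaluates the thresholds, and Section~\ref{sec:end} lists what remains open.

\section{Model Description}\label{sec:model}
\subsection{Preliminaries and Notation}
Balanced ac quantities are written as complex numbers, with imaginary unit $\jj$ and conjugate $\overline w$. In real matrix expressions, $\mathbb C$ is identified with $\mathbb R^2$. For $Q\succ0$ we write $\|z\|_Q:=\sqrt{z^\top Qz}$. As in \cite{TAD}, the angle $\theta$ evolves on $\mathbb M:=\mathbb R/4\pi\mathbb Z$. A prime denotes $\mathrm d/\mathrm d\theta$. We abbreviate $s:=\sin(\theta/2)$ and $\zeta_\theta:=\jj e^{-\jj\theta/2}$, so that
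\begin{equation}\label{eq:trig}
e^{-\jj\theta}-1=-2s\zeta_\theta,\qquad \re\zeta_\theta=s,\qquad|\zeta_\theta|=1.
\end{equation}

\subsection{Converter, Stiff Grid, and Hybrid Angle Control}
We measure $\theta$ from its reference and rotate the dq-frame by that constant reference. The closed loop \cite[Eq.~(7)]{TAD} then reads
\begin{subequations}\label{eq:sys}
\begin{align}
\dot\theta&=\eta(v_\dc-V)-\gamma\sin(\theta/2),\label{eq:sysa}\\
\tau_\dc\dot i_\dc&=i_{\mathrm r}-\kappa(v_\dc-V)-i_\dc,\label{eq:sysb}\\
c_\dc\dot v_\dc&=i_\dc-g_\dc v_\dc-\mu\re(e^{-\jj\theta}i),\label{eq:sysc}\\
\ell\,\dot i&=\mu v_\dc e^{\jj\theta}-Zi-v,\label{eq:sysd}\\
c\,\dot v&=i-Yv-i_\g,\label{eq:syse}\\
\ell_\g\dot i_\g&=v-Z_\g i_\g-v_{\mathrm b},\label{eq:sysf}
\end{align}
\end{subequations}
where $Z:=r+\jj\omega_0\ell$, $Y:=g+\jj\omega_0c$, and $Z_\g:=r_\g+\jj\omega_0\ell_\g$. The equations describe, in order, HAC, the dc source, the dc link, the filter inductor, the filter capacitor, and the line. The bus voltage $v_{\mathrm b}\in\mathbb C$ is nonzero and the current set-point $i_{\mathrm r}$ is real. All other parameters are positive, except in Section~\ref{sec:lossless}. (The case $\eta=0$ is settled in \cite{TAD}.) We call the parameters other than $\eta$ and $\gamma$ the \emph{plant}, and we set
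\[
k:=\gamma/\eta.
\]

The state is $x=(\theta,y)\in\mathbb M\times\mathbb R^8$ with $y:=(i_\dc,v_\dc,i,v,i_\g)$. After dividing \eqref{eq:sysb} by $\kappa$, equations \eqref{eq:sysb}--\eqref{eq:sysf} take the form $P\dot y=(S(\theta)-R)y+b$, where $S(\theta)$ is skew-symmetric, $b$ is constant, and
\[
P:=\operatorname{diag}(\tau_\dc/\kappa,c_\dc,\ell,c,\ell_\g),\qquad R:=\operatorname{diag}(1/\kappa,g_\dc,r,g,r_\g).
\]
Each of the last three entries stands for a $2\times2$ block. The matrix $A(\theta):=P^{-1}(S(\theta)-R)$ is Hurwitz. Hence every frozen angle has a unique steady state $\hat y(\theta)$, which is smooth and $2\pi$-periodic, and
\begin{equation}\label{eq:frozen}
\dot y=A(\theta)\big(y-\hat y(\theta)\big).
\end{equation}

\section{Closed-Loop Analysis}\label{sec:analysis}
We first read both thresholds off the equilibrium equations. We then show that they govern the global dynamics.

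\subsection{Existence of Equilibria}
For a constant switching voltage $v_{\mathrm s}=\mu v_\dc e^{\jj\theta}$, the steady state of \eqref{eq:sysd}--\eqref{eq:sysf} satisfies $i=\Yin v_{\mathrm s}-\isc$, where
\[
\Yin:=\Big(Z+\frac1{Y+1/Z_\g}\Big)^{-1},\qquad \isc:=\frac{\Yin v_{\mathrm b}}{1+Z_\g Y}\ne0.
\]
Note that $\re(1/\Yin)>r$. The operating current is $i^\star:=\mu V\Yin-\isc$, and the set-point mismatch is $\Delta:=i_{\mathrm r}-g_\dc V-\mu\re i^\star$. The set-points are \emph{consistent} if $\Delta=0$, as assumed in \cite[Th.~1--3]{TAD}. With $k_0$ from \eqref{eq:k0}, define
\[
G:=\kappa+g_\dc+\mu^2\re\Yin,\qquad\varphi:=\arg(-\jj\isc),\qquad\delta:=\frac\Delta G+\frac{k_0}2\sin\varphi.
\]

\begin{theorem}[Equilibria]\label{th:eq}
The steady-state dc voltage at a frozen angle is
\begin{equation}\label{eq:vhat}
\hat v_\dc(\theta)=V+\frac\Delta G+k_0s\cos\Big(\frac\theta2-\varphi\Big)=V+\delta+\frac{k_0}2\sin(\theta-\varphi).
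\end{equation}
System \eqref{eq:sys} has at most four equilibria. They are the points $(\theta,\hat y(\theta))$ at which
\[
F(\theta):=\gamma s-\eta\big(\hat v_\dc(\theta)-V\big)
\]
vanishes. If $\Delta=0$, then
\begin{equation}\label{eq:F}
F(\theta)=\eta s\big(k-k_0\cos(\theta/2-\varphi)\big),
\end{equation}
so $\xs:=(0,y^\star)$ and $\xu:=(2\pi,y^\star)$, with $y^\star:=\hat y(0)$, are equilibria. They are the only ones if $k>k_0$, and there is at least one more if $k<k_0$.
\end{theorem}
\begin{proof}
Insert $i=\mu\Yin v_\dc e^{\jj\theta}-\isc$ and $i_\dc=i_{\mathrm r}-\kappa(v_\dc-V)$ into the stationary form of \eqref{eq:sysc}. This gives
\[
G(\hat v_\dc-V)=\Delta+\mu\re\big((e^{-\jj\theta}-1)\isc\big),
\]
and \eqref{eq:vhat} follows from \eqref{eq:trig}. The remaining equation \eqref{eq:sysa} is $F=0$. As a nonzero trigonometric polynomial of degree two in $\theta/2$, $F$ has at most four zeros in $\mathbb M$. The last factor in \eqref{eq:F} has no zero if $k>k_0$. If $k<k_0$, it has the two simple zeros $\theta=2\varphi\pm2\arccos(k/k_0)$. They do not differ by $2\pi$, so at most one of them lies in $\{0,2\pi\}$.
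\end{proof}

For $\Delta=0$ we record
\begin{equation}\label{eq:slopes}
F'(0)=\tfrac\eta2(k-k_0\cos\varphi),\qquad F'(2\pi)=-\tfrac\eta2(k+k_0\cos\varphi).
\end{equation}
Conditions \eqref{eq:old} and \eqref{eq:k1} involve only five plant quantities. Each therefore certifies the following family at once.

\begin{definition}[Compatible plants]
Fix $\mu,V,g_\dc,r>0$ and $i^\star\in\mathbb C$. A plant is \emph{compatible} if it has these five values and $\Delta=0$. Subject to this, $\tau_\dc,\kappa,c_\dc,\ell,c,g,\ell_\g,r_\g,\omega_0$, and $v_{\mathrm b}$ are arbitrary.
\end{definition}

The inequality $\re(1/\Yin)>r$ describes the interior of the disc $\mathbb D:=\{\Yin:|\Yin-1/(2r)|\le1/(2r)\}$. Define
\begin{equation}\label{eq:kstar}
k^\star:=\max_{\Yin\in\mathbb D}\frac{2\mu\,|\mu V\Yin-i^\star|}{g_\dc+\mu^2\re\Yin}.
\end{equation}

\begin{lemma}[Worst-case threshold and its dual form]\label{lem:dual}
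(i) Let $\Yin$ be an interior point of $\mathbb D$ with $\mu V\Yin\ne i^\star$. Then $\Yin$ is the admittance of a compatible plant, in which $\tau_\dc,\kappa,c_\dc,\omega_0$ may be prescribed. Hence $k^\star$ is the supremum of $k_0$ over compatible plants.

(ii) For $\rho>0$ put
\[
g_\rho:=g_\dc-\frac{\mu^2(1-\rho)^2}{4\rho r},\qquad a_\rho:=2\mu i^\star-\frac{(1-\rho)\mu^2V}r.
\]
A ratio $k>0$ satisfies $k\ge k^\star$ if and only if there is $\rho>0$ with
\begin{equation}\label{eq:dual}
g_\rho k^2-|a_\rho|k-\rho\mu^2V^2/r\ge0.
\end{equation}
\end{lemma}
Lemma~\ref{lem:dual} is proved in the Appendix.

\subsection{Stability Analysis}
We prove global convergence in each of the two settings, classify the equilibria, and combine the results.

\begin{definition}[AGAS]
An equilibrium is AGAS if it is asymptotically stable and the complement of its region of attraction has Lebesgue measure zero.
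\end{definition}

\begin{theorem}[Global attractivity for arbitrary matching gain]\label{th:all}
If $\Delta=0$ and $k\ge k^\star$, then every trajectory of \eqref{eq:sys} converges to $\xs$ or to $\xu$.
\end{theorem}
\begin{proof}
Let $\tilde y:=y-y^\star$ and $e_\theta:=e^{\jj\theta}-1$. The error dynamics are $\dot\theta=\eta(\tilde v_\dc-ks)$ and
\begin{subequations}\label{eq:err}
\begin{align}
\tau_\dc\dot{\tilde i}_\dc&=-\kappa\tilde v_\dc-\tilde i_\dc,\label{eq:erra}\\
c_\dc\dot{\tilde v}_\dc&=\tilde i_\dc-g_\dc\tilde v_\dc-\mu\re(e^{-\jj\theta}\tilde i)+2\mu s\re(\zeta_\theta i^\star),\\
\ell\,\dot{\tilde i}&=\mu\tilde v_\dc e^{\jj\theta}+\mu Ve_\theta-Z\tilde i-\tilde v,\label{eq:errc}\\
c\,\dot{\tilde v}&=\tilde i-Y\tilde v-\tilde i_\g,\qquad\ell_\g\dot{\tilde i}_\g=\tilde v-Z_\g\tilde i_\g.\label{eq:errd}
\end{align}
\end{subequations}
Choose $\rho$ as in \eqref{eq:dual}. Then $g_\rho k>|a_\rho|$, so $g_\rho>0$ and $h:=2g_\rho k-|a_\rho|>|a_\rho|$. Assign to the converter the storage function
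\begin{equation}\label{eq:U}
\mathcal U:=\frac{\tau_\dc}{2\kappa}\tilde i_\dc^2+\frac{c_\dc}2\tilde v_\dc^2+\frac{\rho\ell}2|\tilde i|^2+\frac{2h}\eta\Big(1-\cos\frac\theta2\Big).
\end{equation}
With $w:=\mu\big(\rho Ve_\theta-(1-\rho)\tilde v_\dc e^{\jj\theta}\big)$, differentiation gives $\dot{\mathcal U}=-\tilde i_\dc^2/\kappa-\rho\re(\overline{\tilde v}\,\tilde i)+T$, where
\[
T:=-g_\dc\tilde v_\dc^2+2\mu s\tilde v_\dc\re(\zeta_\theta i^\star)+hs(\tilde v_\dc-ks)+\re(\overline w\,\tilde i)-\rho r|\tilde i|^2.
\]
Since $|e_\theta|^2=4s^2$ and $\re(\overline{e_\theta}e^{\jj\theta})=2s^2$, the sum of the last two terms is at most
\[
\frac{|w|^2}{4\rho r}=\frac{\rho\mu^2V^2}rs^2+\frac{\mu^2(1-\rho)^2}{4\rho r}\tilde v_\dc^2-\frac{(1-\rho)\mu^2V}r\tilde v_\dc s^2.
\]
In the final term write $s^2=s\re\zeta_\theta$. Collecting terms yields
\[
T\le-g_\rho\tilde v_\dc^2+\big(h+\re(\zeta_\theta a_\rho)\big)s\tilde v_\dc-\big(hk-\rho\mu^2V^2/r\big)s^2.
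\]
The coefficient of $s\tilde v_\dc$ lies in $(0,2g_\rho k]$, and $hk-\rho\mu^2V^2/r\ge g_\rho k^2$ by \eqref{eq:dual}. Thus $T\le-g_\rho(|\tilde v_\dc|-k|s|)^2\le0$, and
\begin{equation}\label{eq:diss}
\dot{\mathcal U}\le-\tilde i_\dc^2/\kappa-\rho\re(\overline{\tilde v}\,\tilde i).
\end{equation}
Therefore $\mathcal V:=\mathcal U+\frac\rho2(c|\tilde v|^2+\ell_\g|\tilde i_\g|^2)$ satisfies
\begin{equation}\label{eq:Vdot}
\dot{\mathcal V}\le-\tilde i_\dc^2/\kappa-\rho g|\tilde v|^2-\rho r_\g|\tilde i_\g|^2.
\end{equation}
The sublevel sets of $\mathcal V$ are compact, so LaSalle's principle \cite[Th.~4.4]{Khalil} applies. Suppose that $\tilde i_\dc$, $\tilde v$, and $\tilde i_\g$ vanish identically along a solution. Then \eqref{eq:erra} gives $\tilde v_\dc=0$, \eqref{eq:errd} gives $\tilde i=0$, and \eqref{eq:errc} gives $e_\theta=0$. Every limit set thus lies in $\{\xs,\xu\}$. Being connected, it is a single point.
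\end{proof}

For a given plant, we need a measure of how far the dc voltage lags behind $\hat v_\dc(\theta)$ when the angle moves.

\begin{definition}[Lag constant]\label{def:K}
A constant matrix $\Pi\succ0$ is \emph{admissible} if $Q(\theta):=-\frac12(\Pi A(\theta)+A(\theta)^\top\Pi)\succ0$ for all $\theta$. Let $\mathbf e_2$ be the unit vector that selects $v_\dc$. The \emph{lag constant} of $\Pi$ is $K:=\alpha\beta$, where
\[
\alpha:=\max_\theta\|\mathbf e_2\|_{Q(\theta)^{-1}},\qquad\beta:=\max_\theta\|\Pi\hat y'(\theta)\|_{Q(\theta)^{-1}}.
\]
\end{definition}

Below, $K$ is the lag constant of any admissible $\Pi$. It is positive and does not depend on $\eta$ or $\gamma$. The choice $\Pi=P$ is admissible, with $Q=R$. To make it explicit, note from \eqref{eq:vhat} that $\hat v_{\mathrm s}'=\mu e^{\jj\theta}\big(\frac{k_0}2e^{\jj(\theta-\varphi)}+\jj(V+\delta)\big)$. Hence
\begin{equation}\label{eq:yprime}
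|\hat v_\dc'|\le\frac{k_0}2,\quad\hat i_\dc'=-\kappa\hat v_\dc',\quad|\hat i'|\le I:=\mu|\Yin|\Big(\frac{k_0}2+|V+\delta|\Big),\quad\hat i_\g'=\frac{\hat i'}{1+Z_\g Y},\quad\hat v'=Z_\g\hat i_\g'.
\end{equation}
For $\Pi=P$ this gives
\begin{equation}\label{eq:Kexp}
K^2\le\frac1{g_\dc}\left[\Big(\kappa\tau_\dc^2+\frac{c_\dc^2}{g_\dc}\Big)\frac{k_0^2}4+I^2\Big(\frac{\ell^2}r+\frac{c^2|Z_\g|^2/g+\ell_\g^2/r_\g}{|1+Z_\g Y|^2}\Big)\right].
\end{equation}

\begin{theorem}[Global convergence at small matching gain]\label{th:small}
Let $\Delta$ be arbitrary. If $\eta K\le3/4$ and $k\ge2|\delta|$, then every trajectory of \eqref{eq:sys} converges to an equilibrium.
\end{theorem}
\begin{proof}
Put $z=(z_1,\dots,z_5):=y-\hat y(\theta)$, $u:=\dot\theta=\eta z_2-F(\theta)$, $E:=\frac12z^\top\Pi z$, and $q:=\|z\|_{Q(\theta)}$. By \eqref{eq:frozen}, $\dot z=A(\theta)z-\hat y'(\theta)u$. The Cauchy--Schwarz inequality gives
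\begin{equation}\label{eq:Edot}
|z_2|\le\alpha q,\qquad\dot E\le-q^2+\beta q|u|.
\end{equation}

A primitive of $F$ need not be periodic. We therefore set
\[
\nu:=\frac{\int_{\mathbb M}F}{\int_{\mathbb M}|F|},\qquad\Psi(\theta):=\int_0^\theta\big(F-\nu|F|\big),
\]
which defines a $C^1$ function on $\mathbb M$. By \eqref{eq:vhat}, $\int_{\mathbb M}F=-4\pi\eta\delta$. Moreover $\int_{\mathbb M}|F|\ge\int_{\mathbb M}F\operatorname{sgn}s=8\gamma$, because the $2\pi$-periodic part of $F$ cancels. Thus $|\nu|\le\pi|\delta|/(2k)\le\pi/4<4/5$. Consequently $\sigma:=\sqrt{1-\nu^2}>3/5$, and
\begin{equation}\label{eq:sigma}
\eta K\le\frac34<\frac{2\sigma}{1+\sigma}.
\end{equation}

Let $\mathcal W:=\Psi+\lambda E$ with $\lambda:=\sigma\eta\alpha/\beta$. At every angle, $\Psi'=\chi F$ for one of the two positive numbers $\chi=1\pm\nu$. Using $F=\eta z_2-u$ and \eqref{eq:Edot}, we obtain
\begin{equation}\label{eq:Wdot}
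\dot{\mathcal W}\le-\chi u^2+\eta\alpha(\chi+\sigma)|u|q-\lambda q^2.
\end{equation}
This form in $(|u|,q)$ is negative definite if $\eta^2\alpha^2(\chi+\sigma)^2<4\chi\lambda$. Both values of $\chi$ satisfy $(\chi+\sigma)^2=2\chi(1+\sigma)$, so the requirement is $\eta K<2\sigma/(1+\sigma)$, which holds by \eqref{eq:sigma}. Hence $\dot{\mathcal W}\le0$, with equality only if $u=0$ and $z=0$, that is, at equilibria. The sublevel sets of $\mathcal W$ are compact and there are finitely many equilibria. LaSalle's principle completes the proof.
\end{proof}

We call an equilibrium a \emph{saddle} if it is hyperbolic and unstable. The region of attraction of a saddle has measure zero (Lemma~\ref{lem:inertia}). The next two propositions are proved in the Appendix.

\begin{proposition}[Local behavior for arbitrary matching gain]\label{prop:all}
If $\Delta=0$ and $k\ge k^\star$, then $\xs$ is exponentially stable and $\xu$ is a saddle.
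\end{proposition}

\begin{proposition}[Local behavior at small matching gain]\label{prop:small}
Let $\eta K<1$ and $F(\theta_{\mathrm e})=0$. The equilibrium $x_{\mathrm e}=(\theta_{\mathrm e},\hat y(\theta_{\mathrm e}))$ is exponentially stable if $F'(\theta_{\mathrm e})>0$, and it is a saddle if $F'(\theta_{\mathrm e})<0$. If $F'(\theta_{\mathrm e})=0\ne F''(\theta_{\mathrm e})$, it attracts a nonempty open set.
\end{proposition}

\begin{theorem}[Main result: exact thresholds for AGAS]\label{th:main}
Consider \eqref{eq:sys} with $\Delta=0$.
\begin{enumerate}
\item[(a)] Fix a plant and let $\eta K\le3/4$. Then $\xs$ is AGAS if $\gamma/\eta>k_0$, and it is not AGAS if $\gamma/\eta<k_0$. If $\re\isc\ne0$, then $\xs$ is AGAS if and only if $\gamma/\eta>k_0$.
\item[(b)] Fix $(\mu,V,g_\dc,r,i^\star)$ and arbitrary $\eta,\gamma>0$. Then $\xs$ is AGAS for every compatible plant if and only if $\gamma/\eta\ge k^\star$. If $\gamma/\eta<k^\star$, some compatible plant has an exponentially stable equilibrium with $v_\dc\ne V$.
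\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $k>k_0$. Then $2|\delta|=k_0|\sin\varphi|<k$. By Theorems~\ref{th:eq} and~\ref{th:small}, every trajectory converges to $\xs$ or $\xu$. By \eqref{eq:slopes} and Proposition~\ref{prop:small}, $\xs$ is exponentially stable and $\xu$ is a saddle. So $\xs$ is AGAS.

Let $k<k_0$. The proof of Theorem~\ref{th:eq} leaves three cases.
\begin{itemize}
\item $F$ has four simple zeros. The signs of $F'$ alternate, so $F'>0$ at some zero other than $0$.
\item $F$ has a double zero at $0$ and two simple zeros. It changes sign only at the simple ones, so $F'>0$ at one of them.
\item $F$ has a double zero at $2\pi$.
\end{itemize}
If $k=k_0$ and $\re\isc\ne0$, then $\sin\varphi\ne0$ and $F$ has a double zero at $2\varphi\notin\{0,2\pi\}$. In all these cases, Proposition~\ref{prop:small} provides an equilibrium other than $\xs$ that attracts an open set. So $\xs$ is not AGAS.

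(b) Sufficiency follows from Theorem~\ref{th:all} and Proposition~\ref{prop:all}. Let $k<k^\star$. By continuity, there is an interior point $\Yin$ of $\mathbb D$ at which the quotient in \eqref{eq:kstar} exceeds $k$ and $\re(\mu V\Yin-i^\star)\ne0$. Realize it by Lemma~\ref{lem:dual}(i). Then $|\cos\varphi|<1$. As $\kappa$ runs through $(0,\infty)$, $\varphi$ stays fixed and $k_0$ decreases continuously from a limit above $k$ to zero. Choose $\kappa$ such that
\[
k_0|\cos\varphi|<k<k_0.
\]
By \eqref{eq:slopes}, $F'(0)>0>F'(2\pi)$, so $F$ has four simple zeros. The signs of $F'$ alternate, so $F'(\theta_{\mathrm e})>0$ at some zero $\theta_{\mathrm e}\notin\{0,2\pi\}$. There $v_\dc-V=k\sin(\theta_{\mathrm e}/2)\ne0$.

Now multiply $\tau_\dc,c_\dc,\ell,c,\ell_\g$ by $\epsilon>0$ and divide $\omega_0$ by $\epsilon$. This replaces $P$ by $\epsilon P$ and leaves $S$, $R$, $\hat y$, and $F$ unchanged. The plant remains compatible, and the lag constant of $\Pi=P$ is multiplied by $\epsilon$. For small $\epsilon$ we have $\eta K<1$, and Proposition~\ref{prop:small} shows that the equilibrium at $\theta_{\mathrm e}$ is exponentially stable.
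\end{proof}

\begin{remark}[Comparison with earlier conditions]\label{rem:compare}
First, the inequalities \cite[Eq.~(20)]{TAD} ask for $\epsilon_1,\epsilon_2,h>0$ with $\epsilon_2^2<r$, $\epsilon_1^2\mu^2|i^\star|^2<g_\dc$, and
\[
hk>\frac{\mu^2V^2}{\epsilon_2^2}+\frac1{\epsilon_1^2}+\frac{h^2}{4(g_\dc-\epsilon_1^2\mu^2|i^\star|^2)}.
\]
The infimum of the right-hand side over $\epsilon_1,\epsilon_2$ is $\mu^2V^2/r+(\mu|i^\star|+h/2)^2/g_\dc$. Optimizing $h$ then gives \eqref{eq:k1}. Condition \eqref{eq:old} results from one particular choice of the constants.

Second, \eqref{eq:dual} with $\rho=1$ reads $k\ge k_1$, so $k^\star\le k_1$. For $i^\star\ne0$, the $\rho$-derivative of the left-hand side of \eqref{eq:dual} at $\rho=1$ equals $-(\mu^2V/r)(V+k\re i^\star/|i^\star|)$. Hence $k^\star<k_1$ whenever the converter delivers active power, that is, $\re i^\star>0$.

Last, for $i^\star=0$ the maximum in \eqref{eq:kstar} is attained where $\re\Yin=r|\Yin|^2$. Maximizing over $|\Yin|\le1/r$ gives
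\[
k^\star=\frac{\mu V}{\sqrt{g_\dc r}}=k_1\quad\text{if }g_\dc r\le\mu^2,\qquad k^\star=\frac{2\mu^2V}{\mu^2+g_\dc r}\quad\text{otherwise}.
\]
Thus $k_1/k^\star\to\infty$ as $g_\dc r/\mu^2\to\infty$. For small losses $k_1$ can be close to $k^\star$. By part (b), a large improvement then requires further plant data, as used in part (a).
\end{remark}

\begin{remark}[Scope of the main result]\label{rem:scope}
First, some restriction on $\eta K$ is needed in (a). Fix $\eta,\gamma$, and choose $v_{\mathrm b}$ and then $\kappa$ such that $k_0<k<k_0|_{\kappa=0}\cos\varphi$. Freeze $i_\dc$ at $i_{\mathrm r}$. The remaining eight-state system has the function \eqref{eq:F} with $\kappa=0$, so $F'(0)<0$. By a Schur complement, its Jacobian determinant at the operating point is $-F'(0)$ times the determinant of a Hurwitz matrix of order seven. This is negative, so there is a positive eigenvalue. By continuity of eigenvalues, $\xs$ is unstable for large $\tau_\dc$, although $k>k_0$.

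Second, AGAS refers to $\mathbb M$, and its failure can be harmless. Let $\Delta=0$, $\eta K\le3/4$, and $k_0|\sin\varphi|\le k<-k_0\cos\varphi$. By \eqref{eq:slopes} and Proposition~\ref{prop:small}, both $\xs$ and $\xu$ are stable and the other two equilibria are saddles. By Theorem~\ref{th:small}, almost every trajectory still satisfies $y\to y^\star$ and $e^{\jj\theta}\to1$.

Last, the plants constructed in (b) need not resemble practical designs. They show that no better condition exists in the five given quantities. If $\omega_0$ is also prescribed, the additional equilibria still exist for every $k<k^\star$. One of them is stable once $\eta$ and $\gamma$ are scaled down at fixed ratio.
\end{remark}

\section{Lossless Converters, Inconsistent Set-Points, and Networks}\label{sec:ext}
\subsection{Lossless DC Link and Filter Inductor}\label{sec:lossless}
Conditions \eqref{eq:old} and \eqref{eq:k1} cannot be met if $g_\dc=0$ or $r=0$. AGAS needs neither loss.

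\begin{proposition}[No converter losses]
Allow $g_\dc\ge0$ and $r\ge0$, with the other parameters as before. Then an admissible $\Pi$ exists, and Theorems~\ref{th:eq}, \ref{th:small}, and~\ref{th:main}(a) and Proposition~\ref{prop:small} remain valid. Moreover, if $\Delta=0$, there is a finite $k_2$, depending only on the plant, such that $\xs$ is AGAS for all $\eta,\gamma>0$ with $k>k_2$.
\end{proposition}
\begin{proof}
Let $\mathcal N(z):=\tau_\dc z_1z_2-c\re(\overline{z_3}z_4)$ and $z_\circ:=(z_1,z_4,z_5)$. Along $\dot z=A(\theta)z$, every term of $\dot{\mathcal N}$ other than $-\kappa z_2^2-|z_3|^2$ contains a component of $z_\circ$. By Young's inequality,
\[
\dot{\mathcal N}\le-\tfrac12(\kappa z_2^2+|z_3|^2)+C\|z_\circ\|^2
\]
with $C$ independent of $\theta$. The derivative of $\frac12z^\top Pz$ is at most $-z_1^2/\kappa-g|z_4|^2-r_\g|z_5|^2$. So $\frac12z^\top\Pi z:=\frac12z^\top Pz+\epsilon\mathcal N(z)$ defines an admissible $\Pi$ for small $\epsilon>0$, and $A(\theta)$ is Hurwitz. We still have $\re\Yin>0$ and $G>0$. The proofs of the listed results make no other use of $g_\dc,r>0$.

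For the last claim, write \eqref{eq:err} as $\dot{\tilde y}=A(\theta)\tilde y+s\,d(\theta)$, where $d$ is continuous and nonzero by \eqref{eq:trig}. Put $\beta_2:=\max_\theta\|\Pi d(\theta)\|_{Q(\theta)^{-1}}$ and $q:=\|\tilde y\|_{Q(\theta)}$. Then
\[
\frac{\mathrm d}{\mathrm dt}\Big[\frac\alpha{2\beta_2}\tilde y^\top\Pi\tilde y+\frac2\eta\Big(1-\cos\frac\theta2\Big)\Big]\le-\frac\alpha{\beta_2}q^2+2\alpha q|s|-ks^2.
\]
This form is negative definite if $k>k_2:=\alpha\beta_2$. LaSalle's principle and Lemma~\ref{lem:inertia} give AGAS.
\end{proof}

\subsection{Inconsistent Set-Points}
Choosing $i_{\mathrm r}$ so that $\Delta=0$ requires exact knowledge of the grid. At small matching gain, this assumption can be dropped.

\begin{proposition}[AGAS under set-point mismatch]
Let $\Delta$ be arbitrary. If $\eta K\le3/4$ and $k>k_0+2|\delta|$, then \eqref{eq:sys} has exactly two equilibria, and one of them is AGAS.
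\end{proposition}
\begin{proof}
By \eqref{eq:vhat}, a multiple zero of $F$ would satisfy
\[
k\cos\tfrac\theta2=k_0\cos(\theta-\varphi),\qquad k\sin\tfrac\theta2=\tfrac{k_0}2\sin(\theta-\varphi)+\delta.
\]
The triangle inequality would then give $k\le k_0+|\delta|$. So all zeros are simple, and they remain simple while $(k_0,\delta)$ is scaled down to $(0,0)$. Their number on the circle $\mathbb M$ is constant during this deformation, hence equal to two. The slopes at the two zeros have opposite signs. Apply Theorem~\ref{th:small} and Proposition~\ref{prop:small}.
\end{proof}

\subsection{Multi-Converter Networks}
Consider $n$ converters, each obeying \eqref{eq:sysa}--\eqref{eq:sysd} with its own positive parameters. As in \cite{MDHSH25}, their angle references rotate with a common frame at frequency $\omega_0$. Their currents $\mathbf i\in\mathbb C^n$ and terminal voltages $\mathbf v\in\mathbb C^n$ are coupled by
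\begin{equation}\label{eq:net}
M\dot\xi=-D\xi+B\mathbf i+b_0,\qquad\mathbf v=B^{\mathsf H}\xi,
\end{equation}
where $M=M^{\mathsf H}\succ0$, $D+D^{\mathsf H}\succ0$, $B$ has full column rank, and $b_0$ is constant. This covers lossy shunt capacitors, RL lines, and stiff sources in any topology. Constant rotations between the converter frames are absorbed in $B$.

\begin{proposition}[Decentralized condition]
Suppose that the interconnection has an equilibrium with $\theta_p=0$ and $v_{\dc,p}=V_p$ for $p=1,\dots,n$. Let $k_p^\star$ be \eqref{eq:kstar} for the data of converter $p$. If $\gamma_p/\eta_p\ge k_p^\star$ for all $p$, then this equilibrium is AGAS. No smaller threshold that depends only on the five local data is valid for all such interconnections.
\end{proposition}
\begin{proof}
Let $\mathcal U_p$ be \eqref{eq:U} for converter $p$, with weight $\rho_p$. By \eqref{eq:diss} and \eqref{eq:net}, the port terms cancel in
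\[
\frac{\mathrm d}{\mathrm dt}\Big[\sum_p\frac{\mathcal U_p}{\rho_p}+\frac12\tilde\xi^{\mathsf H}M\tilde\xi\Big]\le-\sum_p\frac{\tilde i_{\dc,p}^2}{\rho_p\kappa_p}-\re(\tilde\xi^{\mathsf H}D\tilde\xi).
\]
If the right-hand side vanishes identically, then $\tilde\xi=0$, so $\tilde{\mathbf v}=0$ and $\tilde{\mathbf i}=0$. Equations \eqref{eq:erra} and \eqref{eq:errc} then give $\tilde v_{\dc,p}=0$ and $\theta_p\in\{0,2\pi\}$. So every trajectory converges to one of $2^n$ equilibria. The same deductions for the linearizations verify the observability hypothesis of Lemma~\ref{lem:inertia}. The Hessian of the function in brackets is positive definite if all $\theta_p=0$, and it has a negative eigenvalue otherwise. This proves AGAS. The last claim follows from Theorem~\ref{th:main}(b), since \eqref{eq:syse}--\eqref{eq:sysf} has the form \eqref{eq:net}.
\end{proof}

\section{Numerical Examples}\label{sec:num}
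The numbers below are evaluations of the formulas above, in SI units. From \cite[Table~I]{TAD} we take $\omega_0=100\pi$, $V=2449.2$, $c_\dc=0.008$, $\ell=\ell_\g=2\cdot10^{-4}$, $c=3\cdot10^{-4}$, $r=r_\g=g=g_\dc=10^{-3}$, $\tau_\dc=0.05$, and $\kappa=2$. We use an infinite bus and $\Delta=0$. We set $\mu=1/3$, half the tabulated value, so that $\mu V$ equals the nominal ac voltage $816.4$.

\subsection{Threshold of a Given Plant}
For $v_{\mathrm b}=816.4$ one finds $|\isc|\approx6515$, $\re\Yin\approx0.127$, $|i^\star|\approx38.6$, $\sin\varphi\approx-0.0158$, and $\cos\varphi<0$. The bound \eqref{eq:Kexp} gives $K<9400$. A better choice is $\frac12z^\top\Pi z=\frac12z^\top Pz+5\cdot10^{-4}z_1z_2$, for which
\[
z^\top Q(\theta)z=0.4375z_1^2+0.021z_2^2+0.0100625z_1z_2+\tfrac1{48}z_1\re(e^{-\jj\theta}z_3)+10^{-3}\big(|z_3|^2+|z_4|^2+|z_5|^2\big).
\]
Young's inequality gives $Q(\theta)\succeq\operatorname{diag}(0.23,\,0.02,\,4\cdot10^{-4},\,10^{-3},\,10^{-3})$. By \eqref{eq:yprime}, the five components of $\Pi\hat y'$ are bounded in modulus by $54$, $7.6$, $1.9$, $0.18$, and $1.9$. Hence $K<1200$, and Theorem~\ref{th:main}(a) applies for $\eta\le6\cdot10^{-4}$. The thresholds compare as follows.
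\begin{center}
\begin{tabular}{l|c|l}
\hline
Condition & Threshold on $\gamma/\eta$ & Status\\
\hline
Original condition \eqref{eq:old} & $6.67\cdot10^8$ & sufficient\\
Optimized condition \eqref{eq:k1} & $8.29\cdot10^5$ & sufficient\\
Theorem~\ref{th:main}(b) & $8.29\cdot10^5$ & exact over compatible plants\\
Theorem~\ref{th:main}(a) & $2.16\cdot10^3$ & exact for this plant if $\eta\le6\cdot10^{-4}$\\
\hline
\end{tabular}
\end{center}
For the same range of $\eta$, Remark~\ref{rem:scope} gives almost global convergence of the electrical states also for $35\le\gamma/\eta\le2150$.

\subsection{Operation Near Rated Power}
Now adjust $v_{\mathrm b}$ so that $i^\star=600$, which changes $|v_{\mathrm b}|$ by less than one percent. Then $k_1\approx1.04\cdot10^6$. The choice $1-\rho=2ri^\star/(\mu V)$ makes $a_\rho=0$, and \eqref{eq:dual} gives $k^\star\le8.42\cdot10^5$. The gains $\eta=10^{-2}$ and $\gamma=10^4$ of \cite[Table~I]{TAD} are thus certified by Theorem~\ref{th:main}(b), whereas they violate both \eqref{eq:old} and \eqref{eq:k1}.

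\section{Summary and Outlook}\label{sec:end}
For HAC on an infinite bus with consistent set-points, the threshold for AGAS is the gain ratio at which additional equilibria appear. We proved this for each plant at small matching gain, and in the worst case over compatible plants at any matching gain. The exact stability region of a given plant at large $\eta$ remains open; by Remark~\ref{rem:scope}, it is not determined by $k_0$ alone. We have not treated the center-of-inertia grid, the current limiter, or the switching implementation of the angle feedback discussed in \cite{TAD}.

\appendix[Proof of Technical Results]
\begin{proof}[Proof of Lemma~\ref{lem:dual}]
(i) Choose $\ell>0$ with $\omega_0\ell>\im(1/\Yin)$. Then $(1/\Yin-Z)^{-1}$ has positive real and imaginary parts. For large $r_\g$ and $\ell_\g$, so does $Y:=(1/\Yin-Z)^{-1}-1/Z_\g$, which defines $g,c>0$. Put $v_{\mathrm b}:=(1+Z_\g Y)(\mu V\Yin-i^\star)/\Yin\ne0$ and $i_{\mathrm r}:=g_\dc V+\mu\re i^\star$. This plant is compatible. As $\kappa\to0$, its $k_0$ tends to the quotient in \eqref{eq:kstar}. Such points $\Yin$ are dense in $\mathbb D$, and every compatible plant has $k_0\le k^\star$. The claim on the supremum follows.

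(ii) The inequality $k\ge k^\star$ means that
\[
k(g_\dc+\mu^2\re\Yin)+2\mu\re\big(\zeta(\mu V\Yin-i^\star)\big)\ge0\quad\text{for all }\Yin\in\mathbb D,\ |\zeta|=1.
\]
We have $\min_{\Yin\in\mathbb D}\re(w\Yin)=(\re w-|w|)/(2r)$. With $w=k+2V\zeta$, the condition becomes $f\ge0$ on the unit circle, where
\[
f(\zeta):=kg_\dc-2\mu\re(\zeta i^\star)+\frac{\mu^2}{2r}\big(k+2V\re\zeta-N(\zeta)\big),\qquad N(\zeta):=\sqrt{k^2+4V^2+4kV\re\zeta}.
\]
These formulas define $f$ on the closed unit disc. For fixed $\re\zeta$, $f$ is affine in $\im\zeta$. So $f\ge0$ on the circle if and only if $f\ge0$ on the disc.

For $\rho>0$ we have $N\le\frac12(k/\rho+\rho N^2/k)$, with equality if $\rho N=k$. Replacing $N$ by this bound gives an affine function $f_\rho\le f$. Expanding,
\[
kf_\rho(\zeta)=g_\rho k^2-k\re(\zeta a_\rho)-\rho\mu^2V^2/r.
\]
Thus \eqref{eq:dual} says that $f_\rho\ge0$ on the disc, and it implies $k\ge k^\star$.

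Conversely, let $f\ge0$ on the disc and let $\zeta_0$ be a minimizer. If $N(\zeta_0)=0$, then $k=2V$ and $\zeta_0=-1$. In that case $f(-1+\epsilon)-f(-1)=-C\sqrt\epsilon+O(\epsilon)$ with $C>0$, contradicting minimality. So $\rho:=k/N(\zeta_0)$ is well defined. The function $f-f_\rho$ is smooth and nonnegative in a planar neighborhood of $\zeta_0$, and it vanishes at $\zeta_0$. Hence $f_\rho$ is the first-order Taylor polynomial of $f$ at $\zeta_0$. First-order optimality on the convex disc gives $f_\rho(\zeta)\ge f(\zeta_0)\ge0$ for all $|\zeta|\le1$, which is \eqref{eq:dual}.
\end{proof}

The next lemma is a standard inertia argument; see \cite{W74} for the matrix version.

\begin{lemma}[Type of an equilibrium]\label{lem:inertia}
Let $x_{\mathrm e}$ be an equilibrium of a smooth vector field with Jacobian $J$. Let $W$ be smooth near $x_{\mathrm e}$, with zero gradient and Hessian $H$ at $x_{\mathrm e}$. Suppose that
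\[
\dot W\le-\|C(x-x_{\mathrm e})\|^2+o(\|x-x_{\mathrm e}\|^2),
\]
where $(C,J)$ is observable. If $H\succ0$, then $x_{\mathrm e}$ is exponentially stable. If $H$ has a negative eigenvalue, then $x_{\mathrm e}$ is a saddle. The region of attraction of any saddle has measure zero.
\end{lemma}
\begin{proof}
The second-order terms give $\frac12(HJ+J^\top H)\preceq-C^\top C$. If $J\xi=\lambda\xi$ with $\xi\ne0$, then $(\re\lambda)\,\xi^{\mathsf H}H\xi\le-\|C\xi\|^2<0$. So $J$ is hyperbolic, and it is Hurwitz if $H\succ0$. If $J$ is Hurwitz, then $\xi^\top H\xi$ is nonincreasing and tends to zero along $\dot\xi=J\xi$, so $H\succeq0$. A negative eigenvalue of $H$ therefore forces an unstable eigenvalue of $J$. By the stable manifold theorem, a trajectory that converges to a saddle eventually lies in a fixed local manifold of positive codimension. The preimages of this manifold under the flow at integer times are null sets, and they cover the region of attraction.
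\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
Apply Lemma~\ref{lem:inertia} to $\mathcal V$. By \eqref{eq:Vdot}, $C$ may be taken as a small multiple of the projection onto $(\tilde i_\dc,\tilde v,\tilde i_\g)$. Suppose that these components vanish along a solution of the linearization at $\xs$ or $\xu$. Then $\tilde v_\dc=0$ and $\tilde i=0$ by \eqref{eq:erra} and \eqref{eq:errd}. The linearization of \eqref{eq:errc} becomes $\jj\mu V\tilde\theta=0$, where $\tilde\theta$ is the angle deviation. So $(C,J)$ is observable. The Hessian of $\mathcal V$ is diagonal and positive in the directions of $y$. Its angle entry is $h/(2\eta)$ at $\xs$ and $-h/(2\eta)$ at $\xu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Use the notation from the proof of Theorem~\ref{th:small}. Near $\theta_{\mathrm e}$ put $\Psi_0(\theta):=\int_{\theta_{\mathrm e}}^\theta F$ and $\mathcal W_0:=\Psi_0+(\eta\alpha/\beta)E$. Estimate \eqref{eq:Wdot} holds for $\mathcal W_0$ with $\chi=\sigma=1$. Since $\eta K<1$, it gives $\dot{\mathcal W}_0\le-c_0(u^2+\|z\|^2)$ for some $c_0>0$.

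If $F'(\theta_{\mathrm e})\ne0$, then $(u,z)$ are local coordinates. So Lemma~\ref{lem:inertia} applies with $C$ a multiple of the identity. In the coordinates $(\theta,z)$, the Hessian of $\mathcal W_0$ has the diagonal blocks $F'(\theta_{\mathrm e})$ and $(\eta\alpha/\beta)\Pi$. This proves the first two claims.

At a double zero, put $\vartheta:=\pm(\theta-\theta_{\mathrm e})$. Choose the sign and $\vartheta_0>0$ such that $\mathrm d\Psi_0/\mathrm d\vartheta>0$ on $(0,\vartheta_0]$. By \eqref{eq:Edot} and $|u|\le\eta\alpha q+|F|$,
\[
\dot E\le-(1-\eta K)q^2+\beta q|F|.
\]
The norms $q$ and $m:=\sqrt E$ are equivalent uniformly in $\theta$, and $F=O(\vartheta^2)$. So there are $c_1,c_2,c_3>0$ such that, for $m>0$ and $0\le\vartheta\le\vartheta_0$,
\[
\dot m\le-c_1m+c_2\vartheta^2,\qquad|\dot\vartheta|\le c_3(m+\vartheta^2).
\]
Let $\epsilon:=c_1/(2c_3)$. Where $m=\epsilon\vartheta$ and $0<\vartheta\le\vartheta_0$, we obtain
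\[
\frac{\mathrm d}{\mathrm dt}(m-\epsilon\vartheta)\le\vartheta\big(-\epsilon c_1/2+(c_2+\epsilon c_3)\vartheta\big)<0
\]
after decreasing $\vartheta_0$ if necessary. Consider the nonempty, bounded, open set
\[
\mathcal O:=\big\{0<\vartheta<\vartheta_0,\ \ m<\epsilon\vartheta,\ \ \mathcal W_0<\Psi_0|_{\vartheta=\vartheta_0}\big\}.
\]
Along a trajectory starting in $\mathcal O$, $\mathcal W_0$ does not increase. This preserves the third inequality and prevents $\vartheta=\vartheta_0$. The preceding estimate prevents $m=\epsilon\vartheta>0$. The only boundary point with $\vartheta=0$ is $x_{\mathrm e}$, which is not reached in finite time. So $\mathcal O$ is forward invariant. Its closure contains no equilibrium other than $x_{\mathrm e}$, and LaSalle's principle shows that all of $\mathcal O$ is attracted to $x_{\mathrm e}$.
\end{proof}

\end{document}
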